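\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Ptwo}{\mathcal{P}_2}

\title{Short Proofs of Convergence and Stability\\ for Wasserstein Parallel Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel transport carries the velocity of one evolving probability distribution over to another. Saidi, Mena, Wasserman and Gunsilius approximate it by a fanning scheme, and their main theorem says that $N$ steps give an error of order $1/N$ along any strongly regular Wasserstein geodesic over a compact manifold. Their proof imports its central estimate from Gigli's construction of parallel transport as a limit over partitions. We give a short, self-contained proof that needs no such construction. Parallel transport solves a bounded linear ODE in a fixed Hilbert space, and a one-line identity bounds the error of a projection step. The resulting bound is explicit, holds for every $N$, and allows singular measures. We also reprove the stability theorem of the same paper, replacing its Galerkin approximation and elliptic regularity theory with one energy estimate in doubled variables. Together the two results give the error bound for counterfactual prediction.
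\end{abstract}

\tableofcontents

\section{Introduction}

A population observed over time traces a curve of probability measures. To predict how a second population would move under the same trend, one has to carry the velocity of the first curve to a different base point. In the geometry of optimal transport this operation is parallel transport. \citet{saidi2026} build a method for counterfactual prediction on it, and they compute it with a \emph{fanning scheme}: move each vector a short distance with a Jacobi field of the base manifold, project onto gradient fields, and repeat. Their main theorem, in Section~3.3 of their paper, states that $N$ steps have error $O(N^{-1})$. To control the predicted trajectory they also prove that parallel transport on the flat torus is Lipschitz in its destination.

The existing proof of the main theorem rests on a one-step estimate quoted from \citet[Equations 4.10 and 4.18]{gigli2012}. That estimate comes out of the construction of parallel transport due to \citet{ambrosio2008} and \citet{gigli2012}. One studies the flow of a time-dependent Lipschitz field, bounds the angle between tangent spaces, compares products of projections under refinement of a partition, shows that these products converge, and identifies the limit as a parallel field. A second estimate, for the Jacobi step, is quoted from \citet{louis2018}.

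Our main contribution is a proof that quotes neither estimate and does not assume that parallel transport exists. Of the construction above it keeps only the angle bound, which we derive from Taylor's formula for a Jacobi field. The same formula handles the Jacobi step. The angle bound says that the projections $P_t$ onto the tangent spaces, viewed in one Hilbert space, are Lipschitz in $t$. Parallel fields are then the solutions of $\dot V_t=\dot P_tV_t$, and they satisfy
\[
V_t-P_tV_s=\int_s^t(P_t-P_r)\dot V_r\,dr.
\]
The left side is the error of one projection step, and the right side is $O(|t-s|^2)$.

Our second contribution is a short proof of the stability theorem. The original proof differentiates the transported field in space. For this it propagates $H^1$ regularity through a Galerkin approximation and a compactness argument, and it proves three perturbation estimates for weighted Helmholtz projections. We compare the two transported fields at \emph{nearby} points, on the scale of the distance between their destinations. No transported field is differentiated in space, and one application of Gr\"onwall's inequality suffices.

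The ingredients come from several lines of work. Bounding the angle between tangent spaces by composing a potential with a transport map is an idea of \citet{ambrosio2008}. \citet{lott2017} combines it with Jacobi fields along geodesics, in a related scheme for absolutely continuous measures in nonnegative curvature. Transporting a moving subspace by an ODE goes back to \citet{kato1950}. Derivatives of the Wasserstein projections are studied by \citet[Chapter 5]{gigli2012}, and \citet{ding2023} reduce parallel transport over the circle to a Hilbert space ODE. Doubling of variables is due to \citet{kruzhkov1970}, and its use for error bounds to \citet{kuznetsov1976}. Our kernel is of the type that \citet{belgacem2013} and \citet{bresch2018} use for continuity equations. What we add is the way these tools combine to prove the two theorems, including the cancellation that lets doubling of variables pass through the nonlocal projection.

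Section~\ref{sec:background} fixes the setting. Section~\ref{sec:parallel} constructs parallel transport and states the main theorem, and Section~\ref{sec:counterfactual} treats stability and prediction. The proofs of the two theorems are in Appendices~\ref{app:approx} and~\ref{app:stability}.

\section{Setup and Background}\label{sec:background}

We use standard facts about Riemannian manifolds \citep{lee2018} and about velocity fields of curves of measures \citep{ambrosio2005,gigli2012}. Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, with sectional curvatures in $[-K,K]$. For a Lipschitz vector field $b$ we write $\Lip(b)$ for the essential supremum of the operator norm of $\nabla b$. By mollification in charts, $b$ is a uniform limit of smooth fields $\beta_n$ with $\limsup_n\Lip(\beta_n)\le\Lip(b)$.

\subsection{Strongly Regular Geodesics}

\noindent\textbf{The Tangent Space.} For $\nu\in\Ptwo(M)$, let $L^2(\nu)$ be the space of square-integrable vector fields. The tangent space $T_\nu\Ptwo(M)$ is the closure in $L^2(\nu)$ of $\{\nabla\varphi:\varphi\in C^\infty(M)\}$, and $\Pi_\nu$ is the orthogonal projection onto it.

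\medskip
\noindent\textbf{The Geodesic.} Let $u$ be an optimal displacement from $\nu$ to $\mu$. This means that
\[
F_t(x)\triangleq\exp_x(tu(x)),\qquad \nu_t\triangleq(F_t)_\#\nu,\qquad t\in[0,1],
\]
satisfy $\nu_1=\mu$ and $\|u\|_{L^2(\nu)}=W_2(\nu,\mu)$. In particular $|u|\le\operatorname{diam}M$ almost everywhere. The velocity field of this geodesic is the solution $b_t\in T_{\nu_t}\Ptwo(M)$ of $\partial_t\nu_t+\operatorname{div}(\nu_tb_t)=0$; its norm is $W_2(\nu,\mu)$ for a.e.\ $t$. The geodesic is \emph{strongly regular} if the first of the two constants
\[
L\triangleq\sup_{t\in[0,1]}\Lip(b_t),\qquad \kappa\triangleq K\|u\|_{L^\infty(\nu)}^2
\]
is finite. We assume this from now on. The measures need not have densities.

We recall why the particles move with velocity $b_t$:
\begin{equation}\label{eq:velocity}
\dot F_t=b_t\circ F_t\qquad\nu\text{-a.e.}
\end{equation}
Differentiating $\int\varphi\,d\nu_t$ shows that, for a.e.\ $t$, the difference of the two sides is orthogonal to every $\nabla\varphi\circ F_t$, hence to $b_t\circ F_t$. The two sides have equal norms, so they coincide. At each exceptional time we redefine $b_t$ as a uniform limit of fields $b_{t_n}$ at good times $t_n\to t$, using Arzel\`a--Ascoli. Then \eqref{eq:velocity} holds for every $t$, and $L$ does not increase. Consequently, for each $s$ and $\nu$-a.e.\ $x$,
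\begin{equation}\label{eq:restart}
F_{s+h}(x)=\exp_y(hb_s(y))\quad\text{for all }h,\qquad\text{where }y=F_s(x).
\end{equation}
Taking $h=-s$ shows that $F_s$ is invertible almost everywhere.

\subsection{Parallel Fields and Jacobi Fields}

\noindent\textbf{The Covariant Derivative.} Put $H\triangleq L^2(\nu)$, with norm $\|\cdot\|$. For $\xi\in L^2(\nu_t)$, let $(U_t\xi)(x)$ be the vector $\xi(F_t(x))$ carried back to $x$ by parallel transport in $M$ along $r\mapsto F_r(x)$. The map $U_t:L^2(\nu_t)\to H$ is unitary, so
\[
P_t\triangleq U_t\Pi_{\nu_t}U_t^{-1}
\]
is an orthogonal projection on $H$.

\begin{defn}[Parallel fields, \citealp{gigli2012}]\label{def:parallel}
A family $w_t\in L^2(\nu_t)$ is \emph{parallel} if $V_t\triangleq U_tw_t$ is absolutely continuous in $H$ and
\[
P_tV_t=V_t\quad\text{for all }t,\qquad P_t\dot V_t=0\quad\text{for a.e. }t.
\]
\end{defn}

The field $U_t^{-1}\dot V_t$ is the total derivative of $w_t$, which equals $\partial_tw_t+\nabla_{b_t}w_t$ when $w$ is smooth. So the definition asks that $w_t$ be tangent and that $\Pi_{\nu_t}(\partial_tw_t+\nabla_{b_t}w_t)=0$, as in \citet{saidi2026}.

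\medskip
\noindent\textbf{Jacobi Fields.} For $b,e,f\in T_yM$, let $j_{y,b}(e,f)$ be the Jacobi field along $r\mapsto\exp_y(rb)$ with initial value $e$ and initial covariant derivative $f$. Curvature enters our proof only through the following standard estimate, proved in Section~\ref{app:jacobi}.

\begin{lemma}[Taylor bound for Jacobi fields]\label{lem:jacobi}
Write $J=j_{y,b}(e,f)$ in a parallel orthonormal frame. For every $h\in\mathbb R$,
\[
|J(h)-e-hf|\le\bigl(\exp(K|b|^2h^2/2)-1\bigr)\bigl(|e|+|h||f|\bigr).
\]
\end{lemma}

\section{Parallel Transport}\label{sec:parallel}

We first describe exact parallel transport by an ODE, and then compare it with the fanning scheme.

\subsection{Exact Parallel Transport via Moving Projections}

The tangent spaces along a strongly regular geodesic turn at speed at most $L$. This is a form of the angle bound of \citet{ambrosio2008} and \citet{gigli2012}. A direct proof is in Section~\ref{app:lipschitz}.

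\begin{lemma}[Lipschitz projections]\label{lem:lipschitz}
For all $s,t\in[0,1]$ we have $\|P_t-P_s\|\le L|t-s|$ in operator norm.
\end{lemma}

Lipschitz curves in a Hilbert space are differentiable almost everywhere. Apply this to $t\mapsto P_tz$ for $z$ in a countable dense subset of $H$. Since the difference quotients of $P_t$ are uniformly bounded, outside one null set of times the derivative $\dot P_tz$ exists for every $z\in H$. It is measurable in $t$, and $\|\dot P_t\|\le L$.

\begin{prop}[Parallel transport as a linear ODE]\label{prop:ode}
For each $v\in T_\nu\Ptwo(M)$ there is exactly one parallel field with $w_0=v$. The curve $V_t=U_tw_t$ solves $\dot V_t=\dot P_tV_t$, and it satisfies $\|V_t\|=\|v\|$ and $\|\dot V_t\|\le L\|v\|$.
\end{prop}

The proof is in Section~\ref{app:ode}. We write $\PT_{\nu\to\nu_t}(v)\triangleq w_t$. By uniqueness for the ODE, composing the exact transports over consecutive subintervals of $[0,1]$ gives $\PT_{\nu\to\mu}$.

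\subsection{Approximation via the Fanning Scheme}

Fix $N\ge1$, and put $h=1/N$ and $t_k=kh$. The scheme of \citet{saidi2026} starts from $\hat v_0=v$. For $k=0,\dots,N-1$ it sets
\begin{equation}\label{eq:scheme}
\hat v_{k+1}\triangleq\Pi_{\nu_{t_{k+1}}}\bigl(\xi_k\circ F_{t_k}\circ F_{t_{k+1}}^{-1}\bigr),
\qquad
\xi_k(y)\triangleq h^{-1}j_{y,\,b_{t_k}(y)}\bigl(0,\hat v_k(y)\bigr)(h).
\end{equation}
The following is their main theorem, with an explicit constant.

\begin{thm}[Convergence of the fanning scheme]\label{thm:main}
Let $\nu$ and $\mu$ be joined by a strongly regular geodesic. For every $v\in T_\nu\Ptwo(M)$ and every $N\ge1$,
\[
\|\hat v_N-\PT_{\nu\to\mu}(v)\|_{L^2(\mu)}
\le\Bigl(\frac{L^2}{2N}+\exp\Bigl(\frac{\kappa}{2N}\Bigr)-1\Bigr)\|v\|_{L^2(\nu)}
=O(N^{-1}).
\]
\end{thm}

The proof is in Section~\ref{app:main}. The term in $L$ is the cost of the projections. It is quadratic in $L$, while the constant in the original one-step estimate grows exponentially. The term in $\kappa$ is the cost of the Jacobi steps, and it vanishes when $M$ is flat.

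\section{Predicting Counterfactual Dynamics}\label{sec:counterfactual}

In prediction, the destination of each transport is itself the output of an earlier step. One therefore needs to know how parallel transport depends on its destination. Following \citet{saidi2026}, we study this on $M=\Td=\mathbb R^d/\mathbb Z^d$.

\begin{asmpt}[Admissible class]\label{asmpt}
There are a class $\mathcal C\subset\Ptwo(\Td)$ and constants $\lambda,\Lambda,B>0$ with the following property. For all $\nu,\mu,\mu'\in\mathcal C$, the geodesics from $\nu$ to $\mu$ and to $\mu'$ have densities $\rho_t,\rho_t'$ and velocities $b_t,b_t'$ such that, for all $t$:
\begin{enumerate}[label=\textbf{(H.\arabic*)},leftmargin=*]
\item\label{H1} $\lambda\le\rho_t\le\Lambda$, and $\rho_t(x)$ is $B$-Lipschitz in $t$ and in $x$;
\item\label{H2} $\|\rho_t-\rho_t'\|_\infty+\|b_t-b_t'\|_\infty\le B\,W_2(\mu,\mu')$;
\item\label{H3} $\|b_t\|_\infty\le B$ and $\Lip(b_t)\le B$.
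\end{enumerate}
\end{asmpt}

These conditions are implied by conditions (A.1), (A.2) and (A.3) of \citet{saidi2026}, respectively. We do not need their bound on $\|\rho_t-\rho_t'\|_{W^{1,\infty}}$. By \ref{H1}, the $L^2$ and $H^1$ norms weighted by any of these densities are uniformly equivalent to the unweighted norms.

\begin{thm}[Stability in the destination]\label{thm:stability}
Under Assumption~\ref{asmpt} there is a constant $C_{\rm WPT}$, depending only on $d,\lambda,\Lambda,B$, such that for all $\nu,\mu,\mu',\sigma\in\mathcal C$ and all $v\in T_\nu\Ptwo(\Td)\cap H^1(\Td;\mathbb R^d)$,
\[
\|\PT_{\nu\to\mu}(v)-\PT_{\nu\to\mu'}(v)\|_{L^2(\sigma)}\le C_{\rm WPT}\,\|v\|_{H^1(\Td)}\,W_2(\mu,\mu').
\]
\end{thm}

The proof is in Appendix~\ref{app:stability}. The prediction bound now follows by the argument of \citet{saidi2026}, which we include for completeness. Let $\nu_1,\dots,\nu_T$ be a control trajectory, and let $v^{(i)}\in T_{\nu_i}\Ptwo(\Td)$ be the optimal displacement from $\nu_i$ to $\nu_{i+1}$. Starting from $\hat\mu_1^*=\mu_1^*$, the true and predicted counterfactuals are
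\[
\mu_{i+1}^*=(\id+w^{(i)})_\#\mu_i^*,\qquad \hat\mu_{i+1}^*=(\id+\hat w^{(i)})_\#\hat\mu_i^*.
\]
Here $w^{(i)}=\PT_{\nu_i\to\mu_i^*}(v^{(i)})$, and $\hat w^{(i)}$ is the output of \eqref{eq:scheme} for $v^{(i)}$ along the geodesic from $\nu_i$ to $\hat\mu_i^*$.

\begin{corollary}[Accumulated prediction error]\label{cor:prediction}
Suppose that all $\nu_i,\mu_i^*,\hat\mu_i^*$ lie in $\mathcal C$, that $\|v^{(i)}\|_{H^1(\Td)}\le S$ with $S>0$, and that $\Lip(w^{(i)})\le L_*$. With $\gamma=L_*+SC_{\rm WPT}$,
\[
\sum_{i=1}^TW_2(\hat\mu_i^*,\mu_i^*)\le\frac{B^2S\sqrt\Lambda}{2}\cdot\frac TN\cdot\frac{(1+\gamma)^T-1}{\gamma}.
\]
\end{corollary}

\begin{proof}
Let $D_i=W_2(\hat\mu_i^*,\mu_i^*)$. Passing through $(\id+w^{(i)})_\#\hat\mu_i^*$ gives
\[
D_{i+1}\le\|\hat w^{(i)}-w^{(i)}\|_{L^2(\hat\mu_i^*)}+(1+L_*)D_i.
\]
Insert $\PT_{\nu_i\to\hat\mu_i^*}(v^{(i)})$ in the first term, and apply Theorem~\ref{thm:main} with $\kappa=0$ and Theorem~\ref{thm:stability}. This yields $D_{i+1}\le(1+\gamma)D_i+B^2S\sqrt\Lambda/(2N)$. Iterate from $D_1=0$ and sum.
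\end{proof}

\section{Conclusion}

We have reproved the convergence, stability and prediction bounds of \citet{saidi2026} from the definitions. Convergence follows from the Lipschitz continuity of the tangent projections and a Taylor bound for Jacobi fields. Stability uses one further structural fact: a translate of a gradient field on the torus is again a gradient field. An extension of the stability proof to curved manifolds would need a substitute for this fact.

\begin{thebibliography}{99}

\bibitem[Ambrosio and Gigli(2008)]{ambrosio2008}
L.~Ambrosio and N.~Gigli. Construction of the parallel transport in the Wasserstein space. \emph{Methods Appl. Anal.}, 15(1):1--30, 2008.

\bibitem[Ambrosio et~al.(2005)]{ambrosio2005}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem[Ben~Belgacem and Jabin(2013)]{belgacem2013}
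F.~Ben~Belgacem and P.-E. Jabin. Compactness for nonlinear continuity equations. \emph{J. Funct. Anal.}, 264:139--168, 2013.

\bibitem[Bresch and Jabin(2018)]{bresch2018}
D.~Bresch and P.-E. Jabin. Global existence of weak solutions for compressible Navier--Stokes equations: thermodynamically unstable pressure and anisotropic viscous stress tensor. \emph{Ann. of Math.}, 188:577--684, 2018.

\bibitem[Ding et~al.(2023)]{ding2023}
H.~Ding, S.~Fang, and X.-D. Li. Stochastic differential equations and stochastic parallel translations in the Wasserstein space. arXiv:2309.08702, 2023.

\bibitem[Gigli(2012)]{gigli2012}
N.~Gigli. Second order analysis on $(\mathcal P_2(M),W_2)$. \emph{Mem. Amer. Math. Soc.}, 216(1018), 2012.

\bibitem[Kato(1950)]{kato1950}
T.~Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan}, 5:435--439, 1950.

\bibitem[Kruzhkov(1970)]{kruzhkov1970}
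S.~N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sb.}, 10:217--243, 1970.

\bibitem[Kuznetsov(1976)]{kuznetsov1976}
N.~N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.}, 16(6):105--119, 1976.

\bibitem[Lee(2018)]{lee2018}
J.~M. Lee. \emph{Introduction to Riemannian Manifolds}. Springer, second edition, 2018.

\bibitem[Lott(2017)]{lott2017}
J.~Lott. An intrinsic parallel transport in Wasserstein space. \emph{Proc. Amer. Math. Soc.}, 145:5329--5340, 2017.

\bibitem[Louis et~al.(2018)]{louis2018}
M.~Louis, B.~Charlier, P.~Jusselin, S.~Pal, and S.~Durrleman. A fanning scheme for the parallel transport along geodesics on Riemannian manifolds. \emph{SIAM J. Numer. Anal.}, 56(4):2563--2584, 2018.

\bibitem[Saidi et~al.(2026)]{saidi2026}
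T.~L. Saidi, G.~Mena, L.~Wasserman, and F.~Gunsilius. Wasserstein parallel transport for predicting the dynamics of statistical systems. arXiv:2603.23736, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the Approximation Results}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:jacobi}}\label{app:jacobi}

In the parallel frame the Jacobi equation reads $J''=-RJ$, where the matrix $R(r)$ is symmetric and has norm at most $k=K|b|^2$. Hence
\[
J(h)=e+hf-\int_0^h(h-r)R(r)J(r)\,dr.
\]
When this equation is iterated, the term with $n\ge1$ factors of $R$ has norm at most $(|e|+|h||f|)(kh^2)^n/(2n)!$. Sum over $n$ and use $(2n)!\ge2^nn!$. \qed

\subsection{Proof of Lemma~\ref{lem:lipschitz}}\label{app:lipschitz}

Put $h=t-s$ and fix $\varphi\in C^\infty(M)$. For a smooth vector field $\beta$, let $\Phi(y)=\exp_y(h\beta(y))$, and let $\tau_y$ be parallel transport from $y$ to $\Phi(y)$ along this geodesic. Varying $y$ gives $d\Phi_y(e)=j_{y,\beta(y)}(e,\nabla_e\beta)(h)$, so Lemma~\ref{lem:jacobi} bounds $d\Phi_y-\tau_y$ and hence its adjoint. By the chain rule,
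\[
\bigl|\nabla(\varphi\circ\Phi)(y)-\tau_y^{-1}\nabla\varphi(\Phi(y))\bigr|
\le\Bigl(\exp\bigl(K|\beta(y)|^2h^2/2\bigr)\bigl(1+|h|\Lip(\beta)\bigr)-1\Bigr)\,|\nabla\varphi(\Phi(y))|.
\]
The first term on the left is a smooth gradient. So the $L^2(\nu_s)$ norm of the right side bounds the distance from the second term to $T_{\nu_s}\Ptwo(M)$.

Let $\beta\to b_s$ uniformly with $\limsup\Lip(\beta)\le L$. The second term converges uniformly, and by \eqref{eq:restart} its limit equals $U_s^{-1}U_t\nabla\varphi$ in $L^2(\nu_s)$. Since $K|b_s|^2\le\kappa$ holds $\nu_s$-a.e., we obtain
\[
\|(I-P_s)U_t\nabla\varphi\|\le\theta(h)\|U_t\nabla\varphi\|,\qquad
\theta(h)\triangleq\exp(\kappa h^2/2)(1+L|h|)-1.
\]
By density, $\|(I-P_s)P_t\|\le\theta(h)$. Exchanging $s$ and $t$ and taking adjoints gives $\|P_s(I-P_t)\|\le\theta(h)$. The two terms of $P_t-P_s=(I-P_s)P_t-P_s(I-P_t)$ have orthogonal ranges, so for $z\in H$,
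\[
\|(P_t-P_s)z\|^2\le\theta(h)^2\bigl(\|P_tz\|^2+\|(I-P_t)z\|^2\bigr)=\theta(h)^2\|z\|^2.
\]
Applying this on $n$ equal subintervals gives $\|P_t-P_s\|\le n\,\theta(h/n)$, which tends to $L|h|$. \qed

\subsection{Proof of Proposition~\ref{prop:ode}}\label{app:ode}

Since $\|\dot P_t\|\le L$, Picard iteration gives a unique absolutely continuous solution of $\dot V=\dot PV$ with $V_0=v$. Any parallel field solves this equation, as one sees by differentiating $V=PV$.

Conversely, let $V$ be the solution and put $Y=V-PV$. Differentiating $P^2=P$ gives $P\dot P=\dot P(I-P)$, and therefore
\[
\dot Y=-P\dot V=-P\dot PV=-\dot PY.
\]
As $Y_0=0$, we get $Y\equiv0$, and then $P\dot V=-\dot Y=0$. So the field is parallel. Finally $\dot V_t\perp V_t$, which gives $\|V_t\|=\|v\|$ and $\|\dot V_t\|\le L\|v\|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $V$ be as in Proposition~\ref{prop:ode}. Since $P_tV_t=V_t$ and $P_r\dot V_r=0$, for $s<t$ we have
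\begin{equation}\label{eq:onestep}
V_t-P_tV_s=\int_s^t(P_t-P_r)\dot V_r\,dr,
\qquad\text{so}\qquad
\|V_t-P_tV_s\|\le\tfrac12L^2(t-s)^2\|v\|.
\end{equation}
Put $\hat V_k=U_{t_k}\hat v_k$. The scheme \eqref{eq:scheme} reads $\hat V_{k+1}=P_{t_{k+1}}A_k\hat V_k$, where $A_k$ acts pointwise as the Jacobi step $f\mapsto h^{-1}j(0,f)(h)$ written in a parallel frame. By Lemma~\ref{lem:jacobi}, $\|A_k-I\|\le\varepsilon\triangleq\exp(\kappa h^2/2)-1$. In particular $\|\hat V_k\|\le(1+\varepsilon)^k\|v\|$. Projections do not increase norms, so \eqref{eq:onestep} gives
\[
\|\hat V_{k+1}-V_{t_{k+1}}\|\le\|\hat V_k-V_{t_k}\|+\varepsilon(1+\varepsilon)^k\|v\|+\tfrac12L^2h^2\|v\|.
\]
Summing over $k$ yields $\|\hat V_N-V_1\|\le\bigl((1+\varepsilon)^N-1+L^2/(2N)\bigr)\|v\|$. This is the claim, because $(1+\varepsilon)^N=\exp(\kappa/(2N))$ and $U_1$ is unitary. \qed

\section{Stability Theory via Doubling of Variables}\label{app:stability}

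In this appendix $C$ denotes constants depending only on $d,\lambda,\Lambda,B$. We write $\|\cdot\|_2$ for the norm of $L^2(\Td,dx)$ and $|z|$ for the distance from $z\in\Td$ to $0$. Let $w_t$ and $w_t'$ be the parallel fields starting from $v$ along the geodesics from $\nu$ to $\mu$ and to $\mu'$. Primes always refer to the second geodesic.

On the torus $V_t=w_t\circ F_t$, and the total derivative is $a_t\triangleq\dot V_t\circ F_t^{-1}$. By \ref{H1}, every tangent space along either geodesic equals the same set $G$, the closure of the smooth gradients in $L^2(\Td,dx)$. Definition~\ref{def:parallel} and Proposition~\ref{prop:ode} therefore give, for a.e.\ $t$,
\begin{equation}\label{eq:structure}
w_t,\,w_t'\in G,\qquad \rho_ta_t,\ \rho_t'a_t'\in G^\perp,\qquad \|a_t'\|_2\le C\|v\|_2.
\end{equation}
Both $G$ and its orthogonal complement $G^\perp$ in $L^2(\Td,dx)$ are invariant under translations.

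\subsection{The Two-Point Estimate}

For $0<\delta\le\sqrt d$, let $\eta$ be the probability density on $\Td$ proportional to $(\delta+|z|)^{-d-3}$. For $m>d$, rescaling shows that $\int_{\Td}(\delta+|z|)^{-m}dz$ is comparable to $\delta^{d-m}$, with constants depending only on $d$ and $m$. Hence
\begin{equation}\label{eq:moment}
\int_{\Td}\eta(z)(\delta+|z|)^2\,dz\le C\delta^2.
\end{equation}
For vector fields $f$ and $g$, define
\[
Q(f,g)\triangleq\iint\eta(x-y)\,|f(x)-g(y)|^2\,dx\,dy.
\]

\begin{lemma}[Two-point estimate]\label{lem:twopoint}
If $\|\rho_t-\rho_t'\|_\infty+\|b_t-b_t'\|_\infty\le B\delta$ for a.e.\ $t$, then
\[
Q(w_1,w_1')\le C\bigl(Q(v,v)+\delta^2\|v\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta_t(x,y)=w_t(x)-w_t'(y)$. Substituting $x=F_t(p)$ and $y=F_t'(q)$, we write
\[
E(t)\triangleq\iint\eta(x-y)\rho_t(x)|\Delta_t|^2\,dx\,dy
=\iint k_t(p,q)\,|V_t(p)-V_t'(q)|^2\,d\nu(p)\,d\nu(q),
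\]
where $k_t(p,q)=\eta(x-y)/\rho_t'(y)$. The hypotheses give
\begin{equation}\label{eq:close}
|b_t(x)-b_t'(y)|\le B(\delta+|x-y|),\qquad |\rho_t(x)-\rho_t'(y)|\le B(\delta+|x-y|).
\end{equation}
Fix $p$ and $q$ outside a null set. By \eqref{eq:velocity} and the first inequality, $\log(\delta+|F_t(p)-F_t'(q)|)$ is $B$-Lipschitz in $t$. By \ref{H1} and \ref{H3}, $\log\rho_t'(F_t'(q))$ is $C$-Lipschitz in $t$. Thus $|\partial_tk_t|\le Ck_t$. Since $k$ is bounded and $V,V'$ are Lipschitz curves in $H$, the function $E$ is Lipschitz, and for a.e.\ $t$,
\begin{equation}\label{eq:energy}
\dot E\le CE+2\iint\eta(x-y)\,\bigl\langle\Delta_t(x,y),\ \rho_t(x)\bigl(a_t(x)-a_t'(y)\bigr)\bigr\rangle\,dx\,dy.
\end{equation}
Split the second factor as
\[
\rho_t(x)\bigl(a_t(x)-a_t'(y)\bigr)=\bigl[\rho_t(x)a_t(x)-\rho_t'(y)a_t'(y)\bigr]+\bigl(\rho_t'(y)-\rho_t(x)\bigr)a_t'(y).
\]
The term in square brackets contributes nothing. Indeed, put $y=x-z$ and hold $z$ fixed. By \eqref{eq:structure} and translation invariance, $x\mapsto\Delta_t(x,x-z)$ lies in $G$ and the bracket lies in $G^\perp$, so the integral over $x$ vanishes.

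By \eqref{eq:close} and Young's inequality, the remaining term contributes to \eqref{eq:energy} at most
\[
E+C\iint\eta(x-y)(\delta+|x-y|)^2|a_t'(y)|^2\,dx\,dy\le E+C\delta^2\|v\|_2^2,
\]
where we used \eqref{eq:moment} and \eqref{eq:structure}. Hence $\dot E\le CE+C\delta^2\|v\|_2^2$. The claim follows from Gr\"onwall's inequality and $\lambda Q(w_t,w_t')\le E(t)\le\Lambda Q(w_t,w_t')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

Take $\delta=W_2(\mu,\mu')\le\sqrt d$. If $\delta=0$ the geodesics coincide, so assume $\delta>0$. Integrating
\[
|w_1(x)-w_1'(x)|^2\le2|w_1(x)-w_1'(y)|^2+2|w_1'(x)-w_1'(y)|^2
\]
against $\eta(x-y)$ gives $\|w_1-w_1'\|_2^2\le2Q(w_1,w_1')+2Q(w_1',w_1')$. Lemma~\ref{lem:twopoint} applies to the first term by \ref{H2}. It also applies to the second, with both geodesics taken to be the one ending at $\mu'$. Finally, $\|v-v(\cdot-z)\|_2\le|z|\,\|\nabla v\|_2$ and \eqref{eq:moment} give $Q(v,v)\le C\delta^2\|\nabla v\|_2^2$. Therefore
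\[
\|w_1-w_1'\|_{L^2(\sigma)}^2\le\Lambda\|w_1-w_1'\|_2^2\le C\delta^2\|v\|_{H^1(\Td)}^2,
\]
which is the theorem. \qed

\begin{rmk}
Appendix~A of \citet{saidi2026} also states a conditional version of the theorem. It does not assume that the densities are Lipschitz, but its hypotheses include $\|w_t\|_{H^1}+\|w_t'\|_{H^1}\lesssim\|v\|_{H^1}$, the density bounds, \ref{H2} and \ref{H3}. That version follows from \eqref{eq:structure} without doubling. By \eqref{eq:restart}, the map $(t,p)\mapsto(t,F_t(p))$ is bi-Lipschitz. So $V$, and hence $w$, lies in $H^1((0,1)\times\Td)$, and $a_t=\partial_tw_t+\nabla w_t\,b_t$. The same holds for $w'$. With $e_t=w_t-w_t'\in G$, the continuity equation and \eqref{eq:structure} give
\[
\frac12\frac{d}{dt}\int\rho_t|e_t|^2\,dx
=\int\bigl\langle e_t,\ (\rho_t'-\rho_t)a_t'-\rho_t\nabla w_t'\,(b_t-b_t')\bigr\rangle\,dx
\lesssim W_2(\mu,\mu')\,\|v\|_{H^1}\|e_t\|_2.
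\]
Integrating from $e_0=0$ gives the same bound.
\end{rmk}

\end{document}
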